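\documentclass[12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\dt}{\partial_t}
\newcommand{\iO}{\int_\Omega}
\newcommand{\W}{\mathcal W}
\newcommand{\K}{\mathcal K}
\newcommand{\J}{\mathcal J}
\newcommand{\Uad}{\mathcal U_{ad}}
\DeclareMathOperator{\dv}{div}

\title{A short proof of global existence\\ for an epidemic model with heterogeneous diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Colli, Gilardi and Marinoschi proved that an SEIRS reaction-diffusion system
has a bounded nonnegative weak solution on every finite time interval, for
bounded nonnegative data in a smooth bounded domain of dimension at most three.
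The diffusion coefficients are bounded and uniformly positive, the transmission
rates are bounded and nonnegative, and all of them are only measurable in space
and time and continuous in the total population. We give a simpler proof of this
theorem, with its stability estimate. Freezing the force of infection and the
diffusion coefficients gives a linear system whose susceptible component is
bounded independently of what has been frozen. One application of the Schauder
theorem then suffices. We also derive their optimality conditions by a short
argument, under their additional assumptions: diffusion independent of the total
population, and transmission rates Lipschitz and $C^1$ in it.

\medskip\noindent
{\bf AMS (MOS) Subject Classification:} 35K57, 35K59, 35Q92, 49K20, 92D30.
\end{abstract}

\section{Introduction}

Compartmental models with diffusion describe how an infection is carried through
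a region by the movement of its hosts. If the compartments move at different
rates, even the boundedness of the densities requires an argument. The quadratic
contagion term cancels when the equations are added, but the sum does not obey a
maximum principle.

Diffusion coefficients depending on the total population were proposed by
Viguerie et al.\ \cite{Vig}, and a variant with one common coefficient was
analyzed in \cite{ACGRR}. Four different coefficients, depending on space and
time only, were treated in \cite{CGMR}. Colli, Gilardi and Marinoschi \cite{CGM}
combined these features in the system
\begin{align}
 \dt s-\dv(\kappa_s(n)\nabla s)&=-\lambda s+\gamma r, \label{eqs}\\
 \dt e-\dv(\kappa_e(n)\nabla e)&=\lambda s-(\sigma+\phi_e)e, \label{eqe}\\
 \dt i-\dv(\kappa_i(n)\nabla i)&=\sigma e-\phi_r i, \label{eqi}\\
 \dt r-\dv(\kappa_r(n)\nabla r)&=\phi_r i+\phi_e e-\gamma r \label{eqr}
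\end{align}
in $Q:=\Omega\times(0,T)$, with no-flux boundary conditions and given initial
values. Here $s$, $e$, $i$, $r$ are the densities of susceptible, exposed,
infected and recovered individuals, and
\begin{equation}\label{force}
 n=s+e+i+r,\qquad \lambda=\beta_i(n)\,i+\beta_e(n)\,e
\end{equation}
are the total population and the force of infection. The diffusion coefficients
and the transmission rates $\beta_i,\beta_e$ also depend on $(x,t)$, possibly
discontinuously. The main theorem of \cite{CGM}, Theorem~2.2 there, provides a
bounded nonnegative solution in dimension $d\le3$, for bounded nonnegative data,
bounded rates and bounded, uniformly positive diffusion.

We know of two routes to results of this kind. The proof in \cite{CGM} is a
fixed point argument for $n$ in which every step solves a nonlinear system, by
means of \cite[Thm.~2.1]{CGMR}. That theorem rests on a time-delay approximation,
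a weighted energy estimate coupling $s$ with $s+e$, an adaptation of the
$L^\infty$ estimate of \cite[Ch.~III, Thm.~7.1]{LSU}, a passage to the limit and
a uniqueness proof. The other route is the $L^p$-energy method of Fitzgibbon,
Morgan, Tang and Yin \cite{FMTY}, developed further by Yang, Morgan and Tang
\cite{YMT}. It covers large classes of systems with locally Lipschitz reactions
in all dimensions. It regularizes the reactions, constructs a polynomial energy
of each degree $p$, and then passes from $L^p$ to $L^\infty$.

The proof given here freezes $\lambda$ along with the diffusion coefficients.
Then \eqref{eqs}--\eqref{eqr} is a \emph{linear} system that preserves
positivity and total mass. As $\lambda$ is absent from \eqref{eqr} and has a
favorable sign in \eqref{eqs}, one scalar smoothing estimate, used twice, gives
\[
 e,i\in L^\infty(0,T;L^1(\Omega))
 \ \Longrightarrow\ r\in L^\infty(0,T;L^2(\Omega))
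 \ \Longrightarrow\ s\in L^\infty(Q),
\]
with bounds \emph{independent of $\lambda$}. This yields an explicit invariant
set for the Schauder theorem. No approximate problem, intermediate nonlinear
problem, coupled energy or De Giorgi--Moser iteration is needed. The smoothing
estimate is proved below from the Sobolev inequality.

Two of the ingredients are borrowed. The smoothing estimate and its proof by
duality go back to Nash \cite{Nash}. The order of the estimates (mass, then $r$,
then $s$, then the rest) was used for a cholera model by Yin \cite{Yin}, who
obtains boundedness for measurable diffusion coefficients if $d\le2$ and for
smooth ones if $d=3$. What we add is that the bound for $s$ holds for the frozen
linear system, with measurable coefficients and $d\le3$, so that it also
constructs the solution.

Section~\ref{statement} contains the assumptions and the statements. The
existence proof is in Section~\ref{wellposed} and ends with
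Subsection~\ref{existence}. The remaining pages recover the continuous
dependence theorem of \cite{CGM} and, in Section~\ref{control}, its results on
the control of the diffusion coefficients, under the stronger assumptions that
these require. The separate uniqueness theorem of \cite{CGM} for equal diffusion
coefficients is not discussed.

\section{Statement of the problem and results}\label{statement}

Let $\Omega\subset\R^d$, $d\le3$, be a smooth bounded domain and let
$0<T<\infty$. We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$ and set
\[
 H:=L^2(\Omega),\qquad V:=H^1(\Omega),\qquad
 \W:=H^1(0,T;V^*)\cap L^2(0,T;V)\hookrightarrow C^0([0,T];H).
\]
Equations are understood in the variational sense, which includes the boundary
condition: for $G\in L^2(\Omega)^d$, the symbol $\dv G$ denotes the element
$\varphi\mapsto-\iO G\cdot\nabla\varphi$ of $V^*$.

The assumptions are those of \cite{CGM}. The functions
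$\kappa_s,\kappa_e,\kappa_i,\kappa_r,\beta_i,\beta_e:Q\times\R\to\R$ are
Carath\'eodory functions, that is, measurable in $(x,t)$ and continuous in the
last variable $\zeta$. We abbreviate $\beta_i(x,t,n(x,t))$ to $\beta_i(n)$, and
so on. For some positive constants $\kappa_*,\kappa^*,\beta^*,\gamma^*$,
\begin{align}
 &\kappa_*\le\kappa_s,\kappa_e,\kappa_i,\kappa_r\le\kappa^*,\qquad
   0\le\beta_i,\beta_e\le\beta^*, \label{hp1}\\
 &\gamma\in L^\infty(0,T),\quad 0\le\gamma\le\gamma^*,\qquad
   \sigma,\phi_e,\phi_r\ \text{are positive constants}, \label{hp2}\\
 &s_0,e_0,i_0,r_0\in L^\infty(\Omega)\ \text{are nonnegative}. \label{hp3}
\end{align}
We write $u=(u_1,\dots,u_4)=(s,e,i,r)$, $u_0=(s_0,e_0,i_0,r_0)$ and
$(\kappa_1,\dots,\kappa_4)=(\kappa_s,\kappa_e,\kappa_i,\kappa_r)$. The quantities
in \eqref{force} are denoted by $n[u]$ and $\lambda[u]$. The problem then reads
\begin{equation}\label{pb}
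 \dt u_j-\dv\big(\kappa_j(n[u])\nabla u_j\big)=\big(A(\lambda[u])\,u\big)_j
 \quad(j=1,\dots,4),\qquad u(0)=u_0,
\end{equation}
where
\[
 A(\lambda):=\begin{pmatrix}
 -\lambda&0&0&\gamma\\
 \lambda&-\sigma-\phi_e&0&0\\
 0&\sigma&-\phi_r&0\\
 0&\phi_e&\phi_r&-\gamma
 \end{pmatrix}.
\]
A \emph{solution} is a quadruplet $u\in(\W\cap L^\infty(Q))^4$ with nonnegative
components that satisfies \eqref{pb}. The following is \cite[Thm.~2.2]{CGM}.

\begin{theorem}\label{main}
Under \eqref{hp1}--\eqref{hp3}, problem \eqref{pb} has a solution satisfying
\begin{equation}\label{stab}
 \|u\|_{H^1(0,T;V^*)\cap C^0([0,T];H)\cap L^2(0,T;V)\cap L^\infty(Q)}\le K_1,
\end{equation}
where $K_1$ depends only on $\Omega$, $T$, $\kappa_*$, $\kappa^*$, $\beta^*$,
$\gamma^*$, $\sigma$, $\phi_e$, $\phi_r$ and $u_0$.
\end{theorem}

For the control problem one also needs the next result, \cite[Thm.~2.4]{CGM}.

\begin{theorem}\label{contdep}
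Assume in addition that the $\kappa_j$ do not depend on $\zeta$ and that
$\beta_i,\beta_e$ are Lipschitz continuous in $\zeta$, with a constant $L$
independent of $(x,t)$. Then the solution is unique. The solutions $u$, $\bar u$
for two such choices $\kappa$, $\bar\kappa$ of the diffusion coefficients satisfy
\begin{equation}\label{lip}
 \|u-\bar u\|_{\W}\le K_2\|\kappa-\bar\kappa\|_{L^\infty(Q)},
\end{equation}
where $K_2$ depends only on $L$ and on the quantities listed in
Theorem~\ref{main}.
\end{theorem}

Besides the embedding $V\hookrightarrow L^6(\Omega)$, we use three classical
facts.

\smallskip\noindent
(a) \emph{Linear theory} (J.-L. Lions; see \cite[Ch.~XVIII]{DL}). Let
$k_1,\dots,k_N:Q\to[\kappa_*,\kappa^*]$ be measurable,
$B\in L^\infty(Q)^{N\times N}$, $f\in L^2(0,T;V^*)^N$ and $v_0\in H^N$. Then
\begin{equation}\label{lin}
 \dt v_j-\dv(k_j\nabla v_j)=(Bv)_j+f_j\quad(j=1,\dots,N),\qquad v(0)=v_0,
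\end{equation}
has a unique solution $v\in\W^N$, and
$\|v\|_{\W}\le c\,(\|v_0\|_2+\|f\|_{L^2(0,T;V^*)})$. The constant depends only
on $N,\Omega,T,\kappa_*,\kappa^*$ and a bound for $B$. The same holds on
subintervals and, by reversing time, for backward problems.

\smallskip\noindent
(b) \emph{Calculus in $\W$} \cite{DL,Wac}. Let $v,w\in\W$ and
$v^\pm:=\max\{\pm v,0\}$. The functions $\iO vw$ and $\frac12\|v^-\|_2^2$ are
absolutely continuous in time, with derivatives
$\langle\dt v,w\rangle+\langle\dt w,v\rangle$ and $-\langle\dt v,v^-\rangle$.

\smallskip\noindent
(c) \emph{Compactness.} The embedding $\W\hookrightarrow L^2(Q)$ is compact
(Aubin--Lions, \cite[Ch.~1, Thm.~5.1]{Lions}). A continuous self-map of a
nonempty closed convex subset of a Banach space has a fixed point if its range
is relatively compact (Schauder, \cite[Cor.~11.2]{GT}).

\section{Well-posedness}\label{wellposed}

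We begin with the linear estimates. The first is the usual positivity argument.

\begin{lemma}\label{pos}
In \eqref{lin}, let $f=0$, $v_0\ge0$ and $B_{jl}\ge0$ for $j\ne l$. Then $v\ge0$.
\end{lemma}

\begin{proof}
Test the $j$-th equation by $-v_j^-$ and sum over $j$. Since
$B_{jl}v_l^+v_j^-\ge0$ for all $j,l$,
\[
 \frac12\frac d{dt}\|v^-\|_2^2\le\sum_{j,l}\iO B_{jl}v_l^-v_j^-\le c\,\|v^-\|_2^2 .
\]
As $v^-(0)=0$, the Gronwall lemma gives $v^-=0$.
\end{proof}

\begin{lemma}\label{nash}
Let $k:Q\to[\kappa_*,\kappa^*]$ be measurable. Let $v\in\W$ be nonnegative and
satisfy $\dt v-\dv(k\nabla v)=h\le f$, with $h,f\in L^2(Q)$. Then, for every
$t\in[0,T]$,
\begin{align}
 \|v(t)\|_2&\le\|v(0)\|_2+C\,\|f\|_{L^\infty(0,T;L^1(\Omega))},\label{one}\\
 \|v(t)\|_\infty&\le\|v(0)\|_\infty+C\,\|f\|_{L^\infty(0,T;L^2(\Omega))},\label{two}\\
 \|v(t)\|_\infty&\le\|v(0)\|_\infty+\int_0^t\|f(\tau)\|_\infty\,d\tau,\label{three}
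\end{align}
where $C$ depends only on $\Omega$, $T$ and $\kappa_*$.
\end{lemma}

\begin{proof}
The constants in this proof depend only on $\Omega$, $T$ and $\kappa_*$. For
$w\in V$ and $\delta>0$, the H\"older, Sobolev and Young inequalities give
\[
 \|w\|_2^2\le\|w\|_1^{4/5}\|w\|_6^{6/5}
 \le\delta\|w\|_V^2+c\,\delta^{-3/2}\|w\|_1^2 .
\]
With $\delta=\kappa_*t/(1+\kappa_*t)$, this becomes
\begin{equation}\label{ineq}
 \|w\|_2^2-\kappa_*t\,\|\nabla w\|_2^2\le c\,t^{-3/2}\|w\|_1^2
 \qquad(0<t\le T).
\end{equation}

Now let $w$ solve $\dt w-\dv(k\nabla w)=0$ with $0\le w(0)\in H$. Then $w\ge0$
by Lemma~\ref{pos}. Testing by $1$ and by $w$ shows that $\|w\|_1$ is constant
and $\|w\|_2$ is nonincreasing. By \eqref{ineq}, it also shows that
\[
 \frac d{dt}\big(t^2\|w\|_2^2\big)
 \le2t\big(\|w\|_2^2-\kappa_*t\,\|\nabla w\|_2^2\big)
 \le c\,t^{-1/2}\|w(0)\|_1^2 .
\]
Integrating, we obtain
\begin{equation}\label{decay}
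 \|w(t)\|_2\le C_0\,t^{-3/4}\|w(0)\|_1 .
\end{equation}
These facts remain true, with the same $C_0$, after a translation or a reversal
of time.

Fix $t>0$ and $0\le g\in H$, and let $\psi$ solve
$-\partial_\tau\psi-\dv(k\nabla\psi)=0$ on $(0,t)$ with $\psi(t)=g$. By the above,
$\psi\ge0$ and, for $0\le\tau<t$,
\begin{equation}\label{psi1}
 \|\psi(\tau)\|_1=\|g\|_1,\qquad \|\psi(\tau)\|_2\le\|g\|_2,\qquad
 \|\psi(\tau)\|_2\le C_0(t-\tau)^{-3/4}\|g\|_1 .
\end{equation}
If $w$ solves the homogeneous forward equation on $(\tau,t)$ with an arbitrary
$0\le w(\tau)\in H$, then $\iO w\psi$ is constant in time. By \eqref{decay},
\[
 \iO w(\tau)\psi(\tau)=\iO w(t)g\le C_0(t-\tau)^{-3/4}\|w(\tau)\|_1\|g\|_2,
\]
which means that
\begin{equation}\label{psi2}
 \|\psi(\tau)\|_\infty\le C_0(t-\tau)^{-3/4}\|g\|_2 .
\end{equation}
Finally, $\frac d{d\tau}\iO v\psi=\iO h\psi\le\iO f\psi$, so that
\[
 \iO v(t)g\le\iO v(0)\psi(0)+\int_0^t\!\!\iO f\psi .
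\]
Apply the H\"older inequality with \eqref{psi1}--\eqref{psi2}. The supremum over
$g\ge0$ with $\|g\|_2\le1$ gives \eqref{one}, and the supremum over $g\ge0$ with
$\|g\|_1\le1$ gives \eqref{two} and \eqref{three}. One can take
$C=4C_0T^{1/4}$.
\end{proof}

The next lemma is the key point. With $C$ as above, we set
\begin{equation}\label{M}
 m_0:=\iO n[u_0],\qquad R:=\|r_0\|_2+C(\phi_e+\phi_r)m_0,\qquad
 M:=\max_j\|u_{0,j}\|_\infty+C\gamma^*R .
\end{equation}

\begin{lemma}\label{key}
For any measurable $k_1,\dots,k_4:Q\to[\kappa_*,\kappa^*]$ and any nonnegative
$\lambda\in L^\infty(Q)$, the solution $u=(s,e,i,r)\in\W^4$ of the linear problem
\begin{equation}\label{frozen}
 \dt u_j-\dv(k_j\nabla u_j)=(A(\lambda)u)_j\quad(j=1,\dots,4),\qquad u(0)=u_0,
\end{equation}
is nonnegative and satisfies $s\le M$.
\end{lemma}

\begin{proof}
Lemma~\ref{pos} gives $u\ge0$. The columns of $A(\lambda)$ sum to zero, so
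testing the equations by $1$ and adding them gives $\iO(s+e+i+r)(t)=m_0$ for all
$t$. The right-hand side of the equation for $r$ is at most $\phi_ri+\phi_ee$,
whose $L^1(\Omega)$ norm is at most $(\phi_e+\phi_r)m_0$. Hence
$\|r(t)\|_2\le R$ by \eqref{one}. The right-hand side of the equation for $s$ is
at most $\gamma^*r$. Hence $s\le M$ by \eqref{two}.
\end{proof}

\subsection{Existence}\label{existence}

To prove Theorem~\ref{main}, we set
\[
 \Lambda:=2\beta^*M+\sigma+\phi_e+\phi_r,\qquad y(t):=M\exp(\Lambda t),
\]
and consider the nonempty closed convex set
\[
 \K:=\{z\in L^2(Q)^4:\ 0\le z_j(x,t)\le y(t)\ \text{a.e. in }Q,\ j=1,\dots,4\}.
\]
For $z\in\K$, let $\Phi(z)=(s,e,i,r)$ be the solution of \eqref{frozen} with
$k_j=\kappa_j(n[z])$ and $\lambda=\lambda[z]$. Note that
$0\le\lambda[z]\le2\beta^*y$.

\medskip\noindent{\bf Invariance.}\quad
By Lemma~\ref{key}, $\Phi(z)\ge0$ and $s\le M\le y$. The right-hand side of the
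equation for $e$ is therefore at most $2\beta^*My\le y'$, and \eqref{three} gives
\[
 \|e(t)\|_\infty\le M+\int_0^ty'=y(t).
\]
In the same way, $\sigma e\le y'$ gives $i\le y$, and then
$\phi_ri+\phi_ee\le y'$ gives $r\le y$. Thus $\Phi(\K)\subset\K$.

\medskip\noindent{\bf Compactness.}\quad
The matrices $A(\lambda[z])$, $z\in\K$, are uniformly bounded. By (a),
\begin{equation}\label{energy}
 \|\Phi(z)\|_{\W}\le c\qquad\text{for every }z\in\K,
\end{equation}
where $c$ depends only on the quantities listed in Theorem~\ref{main}. By (c),
$\Phi(\K)$ is relatively compact in $L^2(Q)^4$.

\medskip\noindent{\bf Continuity.}\quad
Let $z^\nu\to z$ in $\K$ and put $u^\nu:=\Phi(z^\nu)$. Every subsequence has a
further subsequence along which $z^\nu\to z$ a.e.\ and $u^\nu$ converges to some
$u$, weakly in $\W^4$ and strongly in $L^2(Q)^4$. In particular $u(0)=u_0$. The
functions $\kappa_j(n[z^\nu])$ and $\lambda[z^\nu]$ are uniformly bounded and
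converge a.e.\ to $\kappa_j(n[z])$ and $\lambda[z]$. Hence, for every
$\varphi\in L^2(0,T;V)$,
\[
 \kappa_j(n[z^\nu])\nabla\varphi\to\kappa_j(n[z])\nabla\varphi,\qquad
 A(\lambda[z^\nu])u^\nu\to A(\lambda[z])u
\]
strongly in $L^2$. We can pass to the limit in the equations tested by $\varphi$,
and $u=\Phi(z)$ by the uniqueness in (a). So the whole sequence converges to
$\Phi(z)$.

\medskip
By the Schauder theorem, $\Phi$ has a fixed point $u\in\K$. It solves \eqref{pb},
and \eqref{stab} follows from \eqref{energy} and $0\le u_j\le y(T)$. This proves
Theorem~\ref{main}.\qed

\begin{remark}
The solution just constructed satisfies $s\le M$ and
$e,i,r\le M\exp(\Lambda t)$. The constant $M$ does not involve $\beta^*$, and
neither $M$ nor $\Lambda$ involves $\kappa^*$. Since the coefficients are only
evaluated for $0\le\zeta\le4y(T)$, a solution still exists if the
$\kappa_j\ge\kappa_*$ are merely bounded on $Q\times[0,\rho]$ for each $\rho>0$.
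The restriction $d\le3$ enters through the integrable exponent $3/4$ in
\eqref{decay}.
\end{remark}

\subsection{Uniqueness and continuous dependence}

We prove Theorem~\ref{contdep}. The reaction term $F(u):=A(\lambda[u])u$ is now
Lipschitz continuous on bounded subsets of $\R^4$, uniformly in $(x,t)$. Let $u$
and $\bar u$ be any solutions for $\kappa$ and $\bar\kappa$, and put
$v:=u-\bar u$. Then $F(u)-F(\bar u)=Bv$ for a bounded matrix $B$: take
$B=(F(u)-F(\bar u))v^\top/|v|^2$ where $v\ne0$, and $B=0$ elsewhere. Thus
\begin{equation}\label{diff}
 \dt v_j-\dv(\bar\kappa_j\nabla v_j)
 =(Bv)_j+\dv\big((\kappa_j-\bar\kappa_j)\nabla u_j\big),\qquad v(0)=0 .
\end{equation}
If $\kappa=\bar\kappa$, then $v=0$ by (a), which proves uniqueness. Consequently
$u$ and $\bar u$ always satisfy \eqref{stab}. This bounds $B$ in $L^\infty$ and
$\nabla u_j$ in $L^2$ in terms of the data, and \eqref{lip} is the estimate in
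(a) applied to \eqref{diff}.\qed

\section{The control problem}\label{control}

The assumptions of Theorem~\ref{contdep} hold throughout this section. Let
$\alpha>0$, let $\Omega_C\subset\Omega$ be measurable and put
$Q_C:=\Omega_C\times(0,T)$. The problem of \cite{CGM} is to minimize
\[
 \J(\kappa):=\frac12\int_{Q_C}(e^2+i^2)+\frac\alpha2\int_Q|\kappa|^2
 \qquad\text{over }\kappa\in\Uad,
\]
where $(s,e,i,r)$ is the solution for $\kappa$. Here $\Uad$ is a nonempty closed
convex subset of a finite-dimensional subspace of $L^\infty(Q)^4$, whose elements
have components with values in $[\kappa_*,\kappa^*]$. The main example is
\begin{equation}\label{box}
 \Uad=\Big\{\kappa:\ \kappa_j=\sum_{l=1}^m a_{jl}\chi_{Q_l},\ \ a_{jl}\in I_{jl}\Big\},
 \qquad Q_l:=\Omega_l\times(0,T),
\end{equation}
where the measurable sets $\Omega_1,\dots,\Omega_m$ have positive measure and
partition $\Omega$, and the $I_{jl}\subset[\kappa_*,\kappa^*]$ are nonempty closed
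intervals. The two results below correspond to \cite[Thms.~4.1 and~4.3]{CGM}.

\subsection{Existence of an optimal control}

\begin{theorem}
The functional $\J$ attains its minimum on $\Uad$.
\end{theorem}

\begin{proof}
The set $\Uad$ is compact in $L^\infty(Q)^4$, and $\J$ is continuous on it by
\eqref{lip}.
\end{proof}

\subsection{Necessary conditions for optimality}

As in \cite{CGM}, we now also assume that $\beta_i$ and $\beta_e$ are $C^1$ in
$\zeta$ for a.a.\ $(x,t)$. The Jacobian $DF$ of $F$ with respect to $u$ is then a
Carath\'eodory function, bounded for bounded $u$. Let $\bar\kappa$ be an optimal
control, with state $\bar u=(\bar s,\bar e,\bar i,\bar r)$, and set
$g:=\chi_{Q_C}(0,\bar e,\bar i,0)$. By (a), the adjoint problem
\begin{equation}\label{adj}
 -\dt p_j-\dv(\bar\kappa_j\nabla p_j)=\big(DF(\bar u)^\top p\big)_j+g_j
 \quad(j=1,\dots,4),\qquad p(T)=0,
\end{equation}
has a unique solution $p\in\W^4$. This is the adjoint problem of \cite{CGM}, once
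the coefficient misprinted in the arXiv version as $B_2=-A_2+\sigma+\phi_e$ is
read as $B_2=-B_1+\sigma+\phi_e$. The standard device of pairing the adjoint
state with a difference of states makes the linearized system of \cite{CGM}
unnecessary.

\begin{theorem}
Under these assumptions,
\begin{equation}\label{vi}
 \sum_{j=1}^4\int_Q(\alpha\bar\kappa_j-\nabla\bar u_j\cdot\nabla p_j)
 (\kappa_j-\bar\kappa_j)\ge0\qquad\text{for every }\kappa\in\Uad .
\end{equation}
In the case \eqref{box}, the value $\bar a_{jl}$ of $\bar\kappa_j$ on $Q_l$ is
the projection of $\mu_{jl}/\alpha$ onto $I_{jl}$, where
\[
 \mu_{jl}:=\frac1{|\Omega_l|\,T}\int_{Q_l}\nabla\bar u_j\cdot\nabla p_j .
\]
\end{theorem}

\begin{proof}
Let $\kappa\in\Uad$ have state $u$, and put $v:=u-\bar u$ and
$\eta:=\|\kappa-\bar\kappa\|_{L^\infty(Q)}$. Then \eqref{diff} holds with
$B=\int_0^1DF(\bar u+\theta v)\,d\theta$. Test \eqref{diff} by $p$ and
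\eqref{adj} by $v$, subtract, and integrate in time. Since $v(0)=p(T)=0$,
\[
 \int_Qg\cdot v=\int_Qv\cdot\big(B-DF(\bar u)\big)^\top p
 -\sum_j\int_Q(\kappa_j-\bar\kappa_j)\nabla u_j\cdot\nabla p_j .
\]
By \eqref{lip}, $\|v\|_{\W}\le K_2\eta$. As $\eta\to0$, we have
$(B-DF(\bar u))^\top p\to0$ in $L^2(Q)^4$, by dominated convergence along
subsequences on which $v\to0$ a.e. So the first integral on the right is
$o(\eta)$. Replacing $\nabla u_j$ by $\nabla\bar u_j$ in the sum produces an error
$O(\eta^2)$. Therefore
\begin{align*}
 \J(\kappa)-\J(\bar\kappa)
 &=\int_Qg\cdot v+\alpha\int_Q\bar\kappa\cdot(\kappa-\bar\kappa)+O(\eta^2)\\
 &=\sum_j\int_Q(\alpha\bar\kappa_j-\nabla\bar u_j\cdot\nabla p_j)
   (\kappa_j-\bar\kappa_j)+o(\eta).
\end{align*}
The left-hand side is nonnegative. Replacing $\kappa$ by
$\bar\kappa+\varepsilon(\kappa-\bar\kappa)$, dividing by $\varepsilon$ and letting
$\varepsilon\searrow0$ gives \eqref{vi}. In the case \eqref{box}, varying a single
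coefficient in \eqref{vi} gives $(\alpha\bar a_{jl}-\mu_{jl})(a-\bar a_{jl})\ge0$
for every $a\in I_{jl}$, which characterizes the projection.
\end{proof}

\end{document}
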